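\documentclass[journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{The Global 2-Coherence Is an Optimal Tractable Estimate of the Restricted Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global 2-coherence of Yang and de Hoog is easy to compute, and it determines the restricted isometry constant of order $k$ within a factor $\sqrt{k-1}$. We prove, under standard worst-case hypotheses, that no efficient method improves the order of this factor. Under the randomized gap exponential time hypothesis, no polynomial time algorithm achieves a factor $o(\sqrt{k})$, even if its running time may be multiplied by an arbitrary function of $k$. This is sharp, since the factor $\varepsilon\sqrt{k}$ is achievable for every $\varepsilon>0$ and all large $k$. Under the randomized exponential time hypothesis alone, the factor $\sqrt{k}$ is optimal for polynomial time up to a power of $\log\log k$. Lower bounds of comparable strength previously required average-case assumptions on cliques in random graphs. The proof also gives the tight parameterized inapproximability of the densest $k$-subgraph problem under the gap hypothesis.
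\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressive sensing (CS) \cite{CRT,Donoho}, a vector $a\in\mathbb{R}^d$ with at most $k$ nonzero entries is reconstructed from the data $\Phi a$, where the dictionary $\Phi\in\mathbb{R}^{n\times d}$ has far fewer rows than columns. Most uniform guarantees for this task are expressed through a constant due to Cand\`es and Tao \cite{CT}.

Throughout, the columns $\phi_1,\dots,\phi_d$ of $\Phi$ have unit Euclidean norm, $[d]=\{1,\dots,d\}$, and logarithms are to base $2$. For a matrix $W$, we write $\|W\|$ for its spectral norm and $W_{\Lambda,T}$ for the submatrix with rows in $\Lambda$ and columns in $T$.

\begin{defn}[Restricted Isometry Constant (RIC)]
Let $E=\Phi^T\Phi-I$. The RIC of order $k$ is
\[
\delta_k(\Phi):=\max_{|\Lambda|\le k}\|E_{\Lambda,\Lambda}\|.
\]
Equivalently, it is the largest value of $\big|\|\Phi a\|_2^2-1\big|$ over $k$-sparse unit vectors $a$.
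\end{defn}

For example, $\ell_1$ minimization recovers all $k$-sparse vectors when $\delta_{2k}<\sqrt2-1$ \cite{Candes}. Orthogonal matching pursuit (OMP) does so in $k$ steps when $\delta_{k+1}<1/\sqrt{k+1}$ \cite{Mo}. The RIC is a maximum over $\binom dk$ supports, so in practice it is replaced by indices that can be read off the Gram matrix.

\begin{defn}
The \emph{mutual coherence} and the \emph{global 2-coherence} of $\Phi$ are
\[
M:=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|,\qquad
\nu_k:=\max_{i\in[d]}\ \max_{\substack{\Lambda\subseteq[d]\setminus\{i\}\\|\Lambda|\le k}}
\Big(\sum_{j\in\Lambda}\langle\phi_i,\phi_j\rangle^2\Big)^{1/2}.
\]
\end{defn}

Yang and de Hoog \cite{YdH} introduced $\nu_k$ to connect coherence with the RIC in their analysis of weak OMP. They proved
\begin{equation}\label{eq:chain}
M\le\nu_{k-1}\le\delta_k\le\sqrt{k-1}\,\nu_{k-1}\le(k-1)M.
\end{equation}
Thus $M$ determines $\delta_k$ within a factor $k-1$, and $\nu_{k-1}$, which only requires sorting the rows of $E$, reduces the factor to $\sqrt{k-1}$. The same order appears for sparse principal components in \cite{CPR}. We ask whether a better index, or any efficient algorithm at all, can reduce it further.

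Exact computation of the RIC is NP-hard \cite{BDMS,TP}. Versions with a constant gap were shown to be hard by Weed \cite{Weed}, and by Natarajan and Wu \cite{NW} under the small-set expansion hypothesis. Gaps that grow as a power of $k$ have come from average-case assumptions, starting with the hidden clique reduction of Koiran and Zouzias \cite{KZ}; see also \cite{WBP,DKWB}. Tang, Han and Zhang \cite{THZ} recently refined that reduction to exclude a factor $o(\sqrt{k/\log(ed/k)})$ for the sparse spectral norm.

The situation is similar for the densest $k$-subgraph problem, where a factor $O(k)$ is trivial. Manurangsi \cite{Man} and Chalermsook \emph{et al.} \cite{CCK} proved lower bounds from the exponential time hypothesis (ETH) and its gap version (Gap-ETH). In terms of $k$, these bounds have the form $k^{o(1)}$, and whether $o(k)$ is achievable was left open \cite{CCK,FKLM}. Manurangsi, Rubinstein and Schramm \cite{MRS} excluded $o(k)$ under a strengthened planted clique hypothesis, which is again an average-case assumption.

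We answer the question from worst-case hypotheses on 3-SAT. Under Gap-ETH, the best factor achievable for $\delta_k$ in any fixed polynomial time has order exactly $\sqrt k$. Under ETH, the same holds up to a power of $\log\log k$. The corresponding results for the densest $k$-subgraph problem follow from the same proof and are, to our knowledge, also new.

The first half of our reduction is a variant of the constructions in \cite{Man,CCK}. It produces a graph that either has a large clique or contains no complete bipartite subgraph $K_{t,t}$. In \cite{CCK} the argument ends with the K\H{o}v\'ari--S\'os--Tur\'an theorem, which still allows $k$ vertices to span about $k^{2-1/t}$ edges. Our new step is to bound the \emph{number} of dense subgraphs. There are so few that a second random sampling destroys all of them, while part of the large clique survives. This lowers $k^{2-1/t}$ to $O(k)$.

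\section{Block 2-Coherence and Dense Subgraphs}

Dictionaries given to an algorithm have rational entries, and $|\Phi|$ denotes the length of the input. We ignore the rounding of square roots, which can be avoided by working with squares.

\begin{defn}
A possibly randomized algorithm \emph{estimates $\delta_k$ within ratio $r$} if, on input $(\Phi,k)$, it returns with probability at least $2/3$ a number $\hat\delta$ such that $\delta_k(\Phi)\le\hat\delta\le r\,\delta_k(\Phi)$.
\end{defn}

We first record what can be achieved. For $1\le t\le k\le d$, define the \emph{block 2-coherence}
\[
\beta_{k,t}(\Phi):=\max\big\{\|E_{\Lambda,T}\|:\ T\subseteq\Lambda\subseteq[d],\ |T|=t,\ |\Lambda|=k\big\}.
\]
It interpolates between $\beta_{k,1}=\nu_{k-1}$ and $\beta_{k,k}=\delta_k$. Trading time for accuracy by enumerating small supports is a familiar idea; see \cite{KZ,DKWB}.

\begin{lem}\label{lem:block}
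We have
\[
\beta_{k,t}\le\delta_k\le\sqrt{\lceil k/t\rceil}\,\beta_{k,t}.
\]
Moreover, $\delta_k$ can be estimated deterministically within ratio $2\sqrt{\lceil k/t\rceil}$ in time $|\Phi|^{O(t)}$.
\end{lem}

The remaining lemmas prepare the lower bound. For a graph $G$ with adjacency matrix $A$, put
\[
\sigma_k(G):=\max_{|\Lambda|\le k}\|A_{\Lambda,\Lambda}\|.
\]
As in \cite{KZ}, we encode a graph in a Gram matrix. We do so with a redundant sign matrix.

\begin{lem}\label{lem:dictionary}
There are absolute constants $C_0,N_0$ with the following property. Let $G$ be a graph on $N\ge N_0$ vertices, let $n=N^6$ and $d=n^2$, and let $\mu\in\{N^{-2},N^{-3}\}$. In time $N^{O(1)}$ one can draw a dictionary $\Phi\in\{\pm n^{-1/2}\}^{n\times d}$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:dictionary}
|\delta_j(\Phi)-\mu\,\sigma_j(G)|\le C_0\sqrt{\frac{j\log d}{n}}\qquad\text{for all }2\le j\le N.
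\end{equation}
\end{lem}

A graph is \emph{$K_{t,t}$-free} if every $t$ distinct vertices have fewer than $t$ common neighbors. The following count is the key to the sharp ratio. Its proof uses the random ordering argument known from the study of contagious sets \cite{ABW,Reichman}.

\begin{lem}\label{lem:count}
Let $\Gamma$ be a $K_{t,t}$-free graph on $N$ vertices, and let $D\ge t$. The number of sets of $h$ vertices that induce a subgraph of minimum degree at least $D$ is at most
\[
\big(2t\,h^t\,N^{t/D}\big)^h .
\]
\end{lem}

Let $\alpha(B)$ be the largest size of an independent set in a graph $B$. An \emph{$\ell$-sample} of $[m]$ is the set of values taken by $\ell$ independent uniform draws from $[m]$. The next lemma plays the role of the biclique estimate in \cite{Man}.

\begin{lem}\label{lem:product}
Let $0<\gamma\le1/4$ and $1\le\ell\le m$. Let $B$ be a graph on $[m]$ with $\alpha(B)\le(1/2-\gamma)m$. For an $\ell$-sample $P$ and a set $X\subseteq[m]$, put
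\[
p(X):=\Pr[P\subseteq X\text{ and $P$ is independent in $B$}],\qquad q(X):=\Pr[P\cap X=\emptyset].
\]
Then, for every $X$,
\[
p(X)\,q(X)\le 2\cdot4^{-\ell}\exp\Big(-\frac{\gamma^2\ell^2}{64m}\Big).
\]
\end{lem}

\section{Main Results}

Algorithm~\ref{alg:reduction} converts a constant gap in the independence number into a gap between a clique and subgraphs of small average degree. The parameter $R$ controls the size of the output.

\begin{algorithm}
\caption{Reduction from independent sets to locally sparse graphs}
\label{alg:reduction}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a graph $B$ on $[m]$, a gap $\gamma\in(0,1/4]$, and an integer $R\ge2$.
\STATE \textbf{Initialization:} $\ell:=\lceil m/R\rceil$, \ $g:=\lfloor\gamma^2m/(256R^2)\rfloor$, \ $N:=4^{\ell+g}$.
\STATE Draw $2N$ mutually independent $\ell$-samples $P_1,Q_1,\dots,P_N,Q_N$ of $[m]$.
\STATE Form a graph $\Gamma$ on $[N]$ by joining $i\ne j$ when $P_i$ and $P_j$ are independent sets of $B$ and
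$$P_i\cap Q_j=P_j\cap Q_i=\emptyset.$$
\STATE Mark each vertex of $\Gamma$ independently with probability $2^{-g}$.
\STATE \textbf{Output:} the graph $G$ on $[N]$ consisting of the edges of $\Gamma$ with both ends marked.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:reduction}
Put $C_\gamma=2^{25}\gamma^{-4}$ and $D=C_\gamma R^3$. Let $k\ge2$, and let $m$ be even with
\begin{equation}\label{eq:size}
m\ge C_\gamma R^4\log k.
\end{equation}
Then $\max(k,m)\le N\le2^{5m/R}$, Algorithm~\ref{alg:reduction} runs in time $N^{O(1)}$, and the following hold with probability at least $0.99$.
\begin{enumerate}[a)]
\item If $\alpha(B)\ge m/2$, then $G$ has a clique on $k$ vertices. Hence $\sigma_k(G)=k-1$.
\item If $\alpha(B)\le(1/2-\gamma)m$, then every set of $h\le k$ vertices spans at most $Dh$ edges of $G$. Hence $\sigma_k(G)\le\sqrt{2Dk}$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:reduction} is unconditional, and $D$ does not depend on $k$. We combine it with two standard hypotheses about 3-CNF formulas with $s$ clauses. Both are used in their randomized form, so they refer to algorithms with bounded error.

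\begin{itemize}
\item \emph{ETH} \cite{IPZ}. There is $c_1>0$ such that satisfiability cannot be decided in time $O(2^{c_1s})$.
\item \emph{Gap-ETH} \cite{Dinur16,MR}. There are $c_1,\gamma_0>0$ such that no algorithm running in time $O(2^{c_1s})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0s$ clauses.
\end{itemize}

\begin{thm}\label{thm:main}
The following hold even for dictionaries with entries $\pm n^{-1/2}$ and $d=n^2$ columns.
\begin{enumerate}[a)]
\item Assume Gap-ETH. There is $c>0$ such that, for every $b\ge1$ and every fixed $k\ge2$, no algorithm running in time $O(|\Phi|^b)$ estimates $\delta_k$ within ratio
\[
c\,b^{-3/2}\sqrt{k}.
\]
\item Assume ETH. There is $C>0$ such that no polynomial time algorithm estimates $\delta_k$, for all sufficiently large $k$, within ratio
\[
\frac{\sqrt k}{(\log\log k)^C}.
\]
\end{enumerate}
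\end{thm}

In part a), the constant in the running time may depend on $k$ in any way. It follows that no tractable index can replace $\nu_{k-1}$ in \eqref{eq:chain} with a factor of smaller order.

\begin{cor}\label{cor:index}
Assume Gap-ETH. Let $\eta_k(\Phi)$ be any index computable in time $f(k)|\Phi|^{O(1)}$ for some function $f$. If
\[
\eta_k(\Phi)\le\delta_k(\Phi)\le r(k)\,\eta_k(\Phi)
\]
for all dictionaries and all $k\ge2$, then $\inf_{k\ge2} r(k)/\sqrt k>0$.
\end{cor}

A random sign matrix has $\delta_k=O(\sqrt{k\log d/n})$ when $k\log d\le n$ \cite{BDDW}. In contrast, the Welch bound shows that the upper estimates in \eqref{eq:chain} are at least of order $k/\sqrt n$ when $d\ge2n$. These two scales cannot be told apart efficiently.

\begin{cor}\label{cor:random}
Assume ETH. There is $C>0$ such that no polynomial time algorithm, given $k$ and $\Phi\in\{\pm n^{-1/2}\}^{n\times d}$, distinguishes between
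\[
\delta_k\le C\sqrt{\frac{k\log d}{n}}\qquad\text{and}\qquad\delta_k\ge\frac{k}{2\sqrt n}.
\]
This remains true under the promise that $d=n^2$ is large, $M\le C\sqrt{(\log d)/n}$, and $k\ge d^{1/(\log\log d)^C}$.
\end{cor}

An algorithm approximates the densest $k$-subgraph problem within a factor $r$ if it finds $k$ vertices that span at least $1/r$ times the largest possible number of edges.

\begin{cor}\label{cor:dks}
Consider graphs on $N$ vertices.
\begin{enumerate}[a)]
\item Under Gap-ETH, no algorithm running in time $f(k)N^{O(1)}$, for any function $f$, approximates the densest $k$-subgraph problem within a factor $o(k)$.
\item Under ETH, there is $C>0$ such that no polynomial time algorithm approximates it within a factor $k/(\log\log k)^C$ for all large $k$.
\end{enumerate}
\end{cor}

\begin{rmk}
By Lemma~\ref{lem:block}, for every $\varepsilon>0$ the ratio $\varepsilon\sqrt k$ is attained in polynomial time for all large $k$. Thus the constant in Theorem~\ref{thm:main}a) must decrease with $b$. The same lemma attains the ratio in part b) in quasi-polynomial time. That ratio therefore cannot be NP-hard unless every problem in NP has a quasi-polynomial algorithm.
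\end{rmk}

\begin{rmk}\label{rmk:scope}
Like \eqref{eq:chain}, our results concern relative accuracy. In the hard instances $k$ is much smaller than $\sqrt n$, and $\delta_k$ is small in both cases. We do not prove a gap of order $\sqrt k$ around a fixed threshold such as $\sqrt2-1$.
\end{rmk}

\section{Conclusion}

Under Gap-ETH, the global 2-coherence estimates the restricted isometry constant as accurately as any polynomial time algorithm can in the worst case, up to a constant factor. Under ETH, it is optimal up to a power of $\log\log k$. Two questions remain. First, the running time needed for ratio $\sqrt{k/t}$ has an exponent between order $t^{1/3}$ and order $t$, and its true order is unknown. Second, it would be valuable to obtain the same gap with $\delta_k$ of constant size in the unfavorable case.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For $T\subseteq\Lambda$, the matrix $E_{\Lambda,T}$ is a submatrix of $E_{\Lambda,\Lambda}$. This gives the first inequality.

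Let $|\Lambda|=k$, and partition $\Lambda$ into $\lceil k/t\rceil$ sets $T_i$ of size at most $t$. Each $T_i$ lies in a $t$-element subset of $\Lambda$, so $\|E_{\Lambda,T_i}\|\le\beta_{k,t}$. For $x\in\mathbb{R}^\Lambda$, the Cauchy--Schwarz inequality gives
\[
\|E_{\Lambda,\Lambda}x\|_2\le\beta_{k,t}\sum_i\|x_{T_i}\|_2\le\sqrt{\lceil k/t\rceil}\,\beta_{k,t}\|x\|_2,
\]
which is the second inequality.

For the algorithm, enumerate all $T$ with $|T|=t$ and all nonzero $z\in\{-2t,\dots,2t\}^T$. For each pair, maximize $\|E_{\Lambda,T}z\|_2/\|z\|_2$ over sets $\Lambda\supseteq T$ of size $k$. This is done by adding to $T$ the $k-t$ indices outside $T$ at which $E_{[d],T}z$ is largest in absolute value. The total time is $|\Phi|^{O(t)}$. Let $\hat\beta\le\beta_{k,t}$ be the largest value found.

Choose $\Lambda$, $T$ and a unit vector $x$ with $\|E_{\Lambda,T}x\|_2=\beta_{k,t}$. Rounding $2tx$ to a nearest integer vector gives one of the enumerated vectors $z$, with $\|z/(2t)-x\|_2\le1/4$. Hence $\hat\beta\ge\frac{3/4}{5/4}\beta_{k,t}\ge\beta_{k,t}/2$. The number $2\sqrt{\lceil k/t\rceil}\,\hat\beta$ is the required estimate.
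\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
Identify the vertices of $G$ with the first $N$ columns, and extend $A$ by zeros to a $d\times d$ matrix. Assign to each edge its own block of $\mu n$ rows. The blocks can be disjoint, because there are fewer than $N^2$ edges and $\mu n\le N^4$.

Fill an $n\times d$ matrix with independent uniform entries $\pm n^{-1/2}$. Then, in the block of each edge $\{u,v\}$ with $u<v$, overwrite column $v$ by column $u$. The resulting matrix $\Phi$ has rational entries, unit columns and independent rows, and
\[
\mathbb{E}\,\Phi^T\Phi=I+\mu A.
\]
Put $W=\Phi^T\Phi-I-\mu A$.

For a fixed unit vector $x$, we have $\|\Phi x\|_2^2=n^{-1}\sum_{i=1}^n\xi_i^2$ with independent $\xi_i$. Each $\xi_i$ is a linear combination of independent signs. Its coefficients have squared sum at most $2$, since $(x_u+x_v)^2\le2x_u^2+2x_v^2$. The $\xi_i$ are therefore subgaussian with an absolute constant. Bernstein's inequality \cite[Ch.~2]{Vershynin} gives an absolute $c_0>0$ such that
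\[
\Pr\big[|x^TWx|>\tau\big]\le2e^{-c_0n\tau^2},\qquad0<\tau\le1.
\]
The unit sphere of $\mathbb{R}^j$ has a $1/4$-net with at most $9^j$ points. The norm of a symmetric $j\times j$ matrix is at most twice the largest absolute value of its quadratic form on this net \cite[Ch.~4]{Vershynin}.

Take $\tau=\frac12C_0\sqrt{j\log d/n}$, which is at most $1$ for $j\le N$ once $N$ is large. By a union bound, the probability that $\|W_{\Lambda,\Lambda}\|>C_0\sqrt{j\log d/n}$ for some $2\le j\le N$ and some $|\Lambda|=j$ is at most
\[
\sum_{j\ge2}2(9d)^j\exp\big(-c_0C_0^2\,j\log d/4\big).
\]
This is less than $0.01$ for a large absolute constant $C_0$. Since $E=\mu A+W$, the triangle inequality yields \eqref{eq:dictionary}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $U$ be a set of $h$ vertices that induces minimum degree at least $D$. Given an ordering of $U$, call a vertex \emph{free} if fewer than $t$ of its neighbors precede it.

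Order $U$ uniformly at random. If a vertex has $j\ge D$ neighbors in $U$, the number that precede it is uniform on $\{0,\dots,j\}$. It is thus free with probability $t/(j+1)\le t/D$. Consequently, some ordering of $U$ has at most $th/D$ free vertices.

It suffices to count sequences of $h$ distinct vertices with at most $th/D$ free vertices. There are at most $2^h$ choices for the set of free positions. Fix this set and choose the vertices from left to right. A free position can be filled in at most $N$ ways. A vertex in any other position is a common neighbor of $t$ earlier vertices. Those $t$ vertices can be selected in at most $h^t$ ways, and they have fewer than $t$ common neighbors in $\Gamma$. Such a position can therefore be filled in at most $th^t$ ways. The number of sequences is at most $2^hN^{th/D}(th^t)^h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $x=|X|/m$. Then $p(X)\le x^\ell$ and $q(X)=(1-x)^\ell$. If $x\le(1-\gamma)/2$, then $4x(1-x)\le1-\gamma^2$, so
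\[
p(X)q(X)\le4^{-\ell}e^{-\gamma^2\ell}.
\]
This implies the claim because $\ell\le m$.

Now let $x>(1-\gamma)/2$, and fix a maximal matching in the subgraph of $B$ induced by $X$. Its unmatched vertices form an independent set. The matching thus has at least $(|X|-\alpha(B))/2\ge\gamma m/4$ edges.

Let $F(i)$ be the probability that $i$ independent uniform draws from $X$ do not contain both ends of any matching edge. Then $F$ is nonincreasing and $p(X)\le x^\ell F(\ell)$. Let $Z$ be a Poisson variable with mean $\ell/2$. Markov's inequality gives $\Pr[Z\le\ell]\ge1/2$, so $F(\ell)\le2\,\mathbb{E}F(Z)$.

When the number of draws is $Z$, the vertices of $X$ are hit independently, each with probability
\[
1-e^{-\ell/(2|X|)}\ge1-e^{-\ell/(2m)}\ge\frac{\ell}{4m}.
\]
The matching edges are disjoint, and hence
\[
\mathbb{E}F(Z)\le\Big(1-\frac{\ell^2}{16m^2}\Big)^{\gamma m/4}\le\exp\Big(-\frac{\gamma\ell^2}{64m}\Big).
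\]
The claim follows from $x(1-x)\le1/4$ and $\gamma\ge\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We first collect the relations among the parameters. Put $t=\lceil2m/g\rceil$. By \eqref{eq:size}, the number rounded down in the definition of $g$ is at least $1$. Therefore
\[
\frac{\gamma^2m}{2^9R^2}\le g\le\frac{m}{2R},\qquad 2\le t\le\frac{3m}{g}\le\frac{2^{11}R^2}{\gamma^2}\le D.
\]
Also $R\le m^{1/4}$, so $m^{3/4}\le\ell\le2m/R$. Hence $N\ge m$ and $\log N=2\ell+2g\le5m/R$, and the running time is polynomial in $N$. From \eqref{eq:size} and the value of $D$ we obtain
\begin{equation}\label{eq:parameters}
8t\log k\le\frac{2^{14}R^2\log k}{\gamma^2}\le g,\qquad
\frac tD\log N\le\frac{5\gamma^2m}{2^{14}R^2}\le\frac g4.
\end{equation}
In particular, $g\ge16$ and $N\ge2^g\ge2k$.

\emph{Part a).} Let $X$ be an independent set of $B$ of size $m/2$. The marked vertices $i$ with $P_i\subseteq X$ and $Q_i\cap X=\emptyset$ form a clique of $G$. Their number is binomial with mean $N4^{-\ell}2^{-g}=2^g$. By Chebyshev's inequality, it is at least $2^{g-1}\ge k$ except with probability at most $4\cdot2^{-g}<0.01$. A clique on $k$ vertices has adjacency norm $k-1$, and no graph on $k$ vertices has a larger one.

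\emph{Part b).} We begin by showing that $\Gamma$ is $K_{t,t}$-free with high probability. Since $\gamma^2\ell^2/(64m)\ge4g$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:small}
N\,p(X)q(X)\le2\cdot4^g\cdot2^{-4g}\le2^{-g}\qquad\text{for all }X\subseteq[m].
\end{equation}
Suppose that $J,J'\subseteq[N]$ are disjoint sets of size $t$, and that all pairs between them are edges of $\Gamma$. Put $X=\bigcup_{i\in J}P_i$ and $Y=\bigcup_{j\in J'}P_j$. Then:
\begin{itemize}
\item for each $i\in J$, the set $P_i$ is an independent subset of $X$, and $Q_i\cap Y=\emptyset$;
\item for each $j\in J'$, the set $P_j$ is an independent subset of $Y$, and $Q_j\cap X=\emptyset$.
\end{itemize}
For fixed $J,J',X,Y$, these conditions hold with probability
\[
\big(p(X)q(Y)\big)^t\big(p(Y)q(X)\big)^t=\big(p(X)q(X)\big)^t\big(p(Y)q(Y)\big)^t.
\]
There are at most $N^{2t}$ choices of $(J,J')$ and $4^m$ choices of $(X,Y)$. By \eqref{eq:small}, the probability that $\Gamma$ contains $K_{t,t}$ is at most $4^m2^{-2gt}\le4^{-m}$.

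Now condition on a $K_{t,t}$-free outcome $\Gamma$. Call a nonempty set of at most $k$ vertices \emph{dense} if it induces minimum degree at least $D$ in $\Gamma$. The marks are independent of $\Gamma$, so a given set of size $h$ is entirely marked with probability $2^{-gh}$. Since $2t\le k^t$, the relations \eqref{eq:parameters} give
\[
2t\,k^t\,N^{t/D}\,2^{-g}\le k^{2t}N^{t/D}2^{-g}\le2^{-g/2}.
\]
By Lemma~\ref{lem:count}, the probability that some dense set is entirely marked is at most
\[
\sum_{h=1}^k2^{-gh/2}\le\frac1{255}.
\]
Thus, with probability at least $1-4^{-m}-1/255\ge0.99$, no dense set is entirely marked.

Suppose that in this event a set of $h\le k$ vertices spans more than $Dh$ edges of $G$. Repeatedly remove from it a vertex with fewer than $D$ neighbors among the remaining vertices. Fewer than $Dh$ edges are lost, so the process stops at a nonempty set inducing minimum degree at least $D$ in $G$. This set is dense. All its vertices are marked, because unmarked vertices are isolated in $G$. This is a contradiction.

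Finally, the adjacency matrix of a graph with at most $Dk$ edges has Frobenius norm at most $\sqrt{2Dk}$. Hence $\sigma_k(G)\le\sqrt{2Dk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a 3-CNF formula with $s$ clauses, with the promise that either it is satisfiable or every assignment violates at least $\gamma_0s$ clauses. Here $\gamma_0\in(0,1]$ is a rational constant. By repeating literals, we may assume that each clause has exactly three occurrences of literals.

Form the usual graph with one vertex for each occurrence, joining two occurrences if they lie in the same clause or are negations of each other. Its independence number is the largest number of clauses that can be satisfied together. Add $s$ isolated vertices and call the result $B$. With $m=4s$ and $\gamma=\gamma_0/4$, we have $\alpha(B)=m/2$ in the satisfiable case and $\alpha(B)\le(1/2-\gamma)m$ in the other case.

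Let $R$ and $k$ satisfy \eqref{eq:size}. Apply Algorithm~\ref{alg:reduction}, followed by Lemma~\ref{lem:dictionary} with $\mu=N^{-2}$. Since $N\ge\max(k,m)$, for large $s$ the error in \eqref{eq:dictionary} at $j=k$ is at most
\[
C_0N^{-3}\sqrt{12N\log N}\le\mu/2.
\]
By Theorem~\ref{thm:reduction}, with probability at least $0.98$,
\begin{align*}
\delta_k(\Phi)&\ge(k-\tfrac32)\mu\ge k\mu/4&&\text{in the satisfiable case},\\
\delta_k(\Phi)&\le(\sqrt{2Dk}+\tfrac12)\mu\le2\sqrt{Dk}\,\mu&&\text{in the other case}.
\end{align*}
Suppose that an algorithm estimates $\delta_k$ within a ratio
\begin{equation}\label{eq:ratio}
r<\frac{\sqrt k}{8\sqrt{D}}=\frac{\sqrt k}{8\sqrt{C_\gamma R^3}}.
\end{equation}
Declare the formula satisfiable exactly when $\hat\delta\ge k\mu/4$. This is correct with probability at least $2/3-0.02>0.6$, and a constant number of repetitions raises the probability above $2/3$. If the estimate takes time $O(|\Phi|^b)$ with $b\ge1$, the whole procedure takes time
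\begin{equation}\label{eq:time}
N^{O(b)}=O\big(2^{c_2bs/R}\big),
\end{equation}
where $c_2$ is an absolute constant.

\emph{Part a).} Let $c_1,\gamma_0$ be given by Gap-ETH, and choose $R=\lceil c_2b/c_1\rceil+1$. For fixed $k$ and $b$, condition \eqref{eq:size} holds for all large $s$. The time \eqref{eq:time} is $O(2^{c_1s})$, so no ratio satisfying \eqref{eq:ratio} is attainable. Since $R\le(c_2/c_1+2)b$, this excludes the ratio $c\,b^{-3/2}\sqrt k$ for a constant $c>0$ depending only on $c_1$ and $\gamma_0$.

\emph{Part b).} We use Dinur's nearly linear PCP theorem \cite{Dinur07}, in the following form. There are constants $\kappa\ge1$ and $\gamma_0>0$, and a polynomial time map that sends each 3-CNF formula with a large number $s_0$ of clauses to one with $s\le s_0(\log s_0)^\kappa$ clauses. Satisfiable formulas are sent to satisfiable formulas. Unsatisfiable formulas are sent to formulas in which every assignment violates at least $\gamma_0s$ clauses. By repeating all clauses equally often, we may assume $s\ge s_0$.

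Apply the procedure above to the new formula, with
\begin{equation}\label{eq:choice}
R=\lceil(\log m)^{\kappa+1}\rceil,\qquad k=2^{\lfloor m/(C_\gamma R^4)\rfloor}.
\end{equation}
Then \eqref{eq:size} holds and $s/R=o(s_0)$. For every fixed $b$, the time \eqref{eq:time} is $2^{o(s_0)}$. For large $m$ we also have $\log\log k\ge\frac12\log m$, so
\begin{equation}\label{eq:D}
D=O\big((\log\log k)^{3(\kappa+1)}\big).
\end{equation}
Thus $r=\sqrt k/(\log\log k)^{2(\kappa+1)}$ satisfies \eqref{eq:ratio} for large $s_0$. A polynomial time estimate with this ratio would contradict ETH.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
Let the running time be $f(k)|\Phi|^b$ with $b\ge1$. For each fixed $k$, the number $\lceil r(k)\rceil\eta_k$ estimates $\delta_k$ within ratio $\lceil r(k)\rceil\le2r(k)$ in time $O(|\Phi|^b)$. Theorem~\ref{thm:main}a) gives $2r(k)>c\,b^{-3/2}\sqrt k$ for every $k\ge2$.
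\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Repeat the construction for Theorem~\ref{thm:main}b) with $\mu=N^{-3}=n^{-1/2}$. By \eqref{eq:choice},
\[
\log k\le\log d=12\log N=O(m/R)=O(D\log k).
\]
Together with \eqref{eq:D}, this shows that $k\ge d^{1/(\log\log d)^C}$ for a suitable $C$, that $D\le\log d$ for large $m$, and that $k/\log d\to\infty$.

Since $M=\delta_2$ and $\sigma_2(G)\le1$, the case $j=2$ of \eqref{eq:dictionary} gives the bound on $M$. The case $j=k$ gives
\[
\delta_k\ge\frac{k-1-C_0\sqrt{k\log d}}{\sqrt n}\ge\frac{k}{2\sqrt n}
\]
for a satisfiable formula, and
\[
\delta_k\le\frac{\sqrt{2Dk}+C_0\sqrt{k\log d}}{\sqrt n}\le(\sqrt2+C_0)\sqrt{\frac{k\log d}{n}}
\]
for an unsatisfiable one. These statements hold with probability at least $0.98$. A polynomial time algorithm distinguishing the two cases would decide satisfiability in time $2^{o(s_0)}$.
\end{proof}

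\begin{proof}[Proof of Corollary~\ref{cor:dks}]
In the two cases of Theorem~\ref{thm:reduction}, the largest number of edges spanned by $k$ vertices is $\binom k2$ and at most $Dk$, respectively. Any approximation factor below $(k-1)/(2D)$ separates them.

For part a), let the running time be $f(k)N^b$, and choose $R$ as in the proof of Theorem~\ref{thm:main}a). Then $D$ is a constant independent of $k$, so a factor $o(k)$ is below $(k-1)/(2D)$ for some fixed $k$. This contradicts Gap-ETH. For part b), use the parameters \eqref{eq:choice} and the bound \eqref{eq:D}, and take $C=4(\kappa+1)$.
\end{proof}

\end{document}
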